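\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\Q}{\mathsf Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}

\title{A $k$-plane is worth $k^2$ evaluations: optimal global minimization of continuous unimodal functions by low-dimensional restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many restrictions of a function $\ell:\R^d\to\R$ to $k$-dimensional subspaces are needed to minimize it globally. We assume that $\ell$ is continuous and coercive, with convex sublevel sets and no spurious local minima. It need not be convex, Lipschitz or differentiable. Cutting-plane methods use about $d^2/k$ subspaces. We give a randomized algorithm that uses only $O((d/k)^2\log^5 d\,\log(1/\epsilon))$ subspaces, for all $3\le k\le d^{1/12}$. At inverse-polynomial accuracy this is optimal up to logarithmic factors. Some bound on $k$ is necessary: even half-dimensional subspaces must be queried $\Omega(\sqrt{d/\log d})$ times.
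\end{abstract}

\section{Introduction}\label{intro}

\subsection{Motivation:~what does a low-dimensional subproblem buy?}

Gupta, Miller, Ravikumar and Venkatesan \cite{GMRV} propose to minimize a continuous function on $\R^d$ by searching a sequence of $k$-dimensional linear subspaces (``$k$-planes''), where $k\ll d$. The number of planes their random walk needs depends on a gap parameter of the objective, which they do not estimate. Behind their proposal lies a question that does not depend on the algorithm: \emph{how many $k$-dimensional problems does one $d$-dimensional problem cost?}

Continuity alone allows a minimum to hide in a tiny ball, so a polynomial answer requires a hypothesis on the shape of the function. We call $\ell$ \emph{unimodal} if it is continuous and coercive, its sublevel sets are convex, and each of its local minima is global. Like the walk of \cite{GMRV}, this class is unchanged by increasing reparametrizations of the values. It contains all coercive convex functions, and also functions whose gradient vanishes almost everywhere.

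The walk itself does not handle this class. Let $e$ be a unit vector and $\ell(x)=|x-\ip xe e|+|\ip xe-1|$. On any plane making an angle greater than $\pi/4$ with $e$, the minimizer is $0$. So for $k\le d/4$, Algorithm~1 of \cite{GMRV} started at $0$ stops there, with high probability, unless it samples $e^{cd}$ planes.

\subsection{Planes as queries}

A \emph{query} is a $k$-plane $\eta$, and its answer is the restriction $\ell|_\eta$. Thus anything a solver could learn while confined to $\eta$ is free, as is all computation. Suppose that $\ell$ is unimodal and has a minimizer $x^*$ with $|x^*|\le1$. An \emph{$\epsilon$-solution} is a point $x$ with
\[
\ell(x)\ \le\ \max_{|y-x^*|\le\epsilon}\ell(y).
\]
If $\ell$ happens to be $1$-Lipschitz, this implies $\ell(x)\le\min\ell+\epsilon$. Let $\Q(d,k,\epsilon)$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-solution of every such $\ell$ with probability at least $2/3$.

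\subsection{A quadratic gain}

A normal to a level set can be read from $O(d/k)$ planes, and the centre-of-gravity method needs $O(d\log(1/\epsilon))$ normals. This gives $\Q=O((d^2/k)\log(1/\epsilon))$, which treats a plane as $k$ directional derivatives. Our main result, Theorem~\ref{thm:main}, gains a second factor of $k$:
\begin{equation}\label{eq:main}
\Q(d,k,\epsilon)\ \le\ C\,(d/k)^2\log^5 d\,\log(1/\epsilon)\qquad(3\le k\le d^{1/12},\ \ 0<\epsilon\le\tfrac12).
\end{equation}
Theorem~\ref{thm:lower} shows that $(d/k)^2$ is the right order in this range, and that it is not the right order for $k$ well above $d^{3/4}$.

\subsection{Where the second factor comes from}

One plane can pass through about $k$ points and still have about $k$ directions to spare. So $d/k$ planes reveal $k$ normals at once. The difficulty is that a cutting-plane method chooses each point from the previous normals. We therefore work with normals that are known only very roughly, and refine them in dyadic batches.

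This puts noise of length about $\sqrt k$ into the query points, in coordinates where a useful cut must pass within $O(1)$ of the centroid. The cuts at those points may be worthless. We show that whenever the noise makes a cut shallow, other points of a random plane nearby give cuts that are correspondingly deep. These two effects (Lemmas~\ref{lem:anchor} and~\ref{lem:deep}) cancel exactly.

\subsection{Organization of this paper}

Section~\ref{relwork} reviews earlier work. Section~\ref{prelim} develops the geometric tools. Section~\ref{results} gives the algorithm and proves (\ref{eq:main}). Section~\ref{lower} proves the lower bounds, and Section~\ref{disc} lists what remains open.

\section{Related Work}\label{relwork}

\textbf{Subspace methods.}
Random lines and subspaces are used in convex optimization \cite{SMG,KBDT}, derivative-free optimization \cite{CR} and global optimization \cite{CMO,GMRV}. Without special structure, the typical guarantee for local or convex problems is that $d/k$ subspace steps replace one gradient step. For quadratics, $O((d/k)^2)$ planes suffice because they determine all coefficients. For general convex functions, let alone unimodal ones, we know of no published bound that improves on $d^2/k$ by a power of $k$.

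\textbf{Exact function values.}
Protasov \cite{Pro} minimized convex functions with $\widetilde O(d^2)$ evaluations. Nearly matching lower bounds were proved by Kerger \cite{Ker} for deterministic algorithms and by Zhang, Zhang, Qi and Lin \cite{ZZQL} for randomized ones. Dorn et al.\ \cite{Dorn} obtain lower bounds for Wishart quadratics by viewing the posterior as a measure on an affine slice. Theorem~\ref{thm:lower}(a) takes the same view and is included to certify optimality. The main contribution here is the upper bound.

\textbf{Sources of the techniques.}
We use Gr\"unbaum's inequality \cite{Gru}, mirror descent \cite{NY} with the entropic barrier \cite{BE}, and stochastic localization \cite{Eld,LV}. The dyadic batches resemble the tree mechanism of \cite{DNPR}. Correlating a query with the comparison point, as in Lemma~\ref{lem:deep}, is an idea from bandit convex optimization \cite{BLE,LG}. Lemma~\ref{lem:hit} is a hitting analogue of the sampling theorem of Klartag and Regev \cite{KR}; see \cite{IGP} for a sharp result on hyperplanes. Its proof derives shadow growth from influence, as \cite{OW} does on the cube. Covering problems like that of Lemma~\ref{lem:net} are studied in \cite{MMP}. Theorem~\ref{thm:lower}(b) combines random polytopes \cite{Glu} with a chain in the style of \cite{Nem}.

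\section{Mathematical ingredients}\label{prelim}

We write $\B$ for the closed unit ball, $\Pi_U$ for orthogonal projection onto $U$, $\|\cdot\|_F$ for the Frobenius norm, and $|u|_\Sigma=\ip{\Sigma u}{u}^{1/2}$. The letter $w$ denotes a standard Gaussian vector in $\R^d$. Gaussian matrices have independent standard entries, and $c,C$ are positive absolute constants.

\subsection{Normals without derivatives}

Let $f$ be unimodal and let $x$ not be a minimizer. The set $\{f\le f(x)\}$ is the closure of the open convex set $\{f<f(x)\}$, so $x$ lies on its boundary. Call $x$ \emph{regular} if the outer unit normal $\nu_f(x)$ there is unique. At all other points, including minimizers, put $\nu_f(x)=0$.

\begin{lemma}\label{lem:normal}
(a) Almost every non-minimizer of a unimodal function is regular.

(b) If $\ell$ is unimodal, $H$ is a subspace and $\rho>0$, then $f(x)=\min_{v\in H\cap\rho\B}\ell(x+v)$ is unimodal. Whenever $\ell(z)\le f(x)$,
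\begin{equation}\label{eq:cut}
\ip{\nu_f(x)}{z-x}+\rho\,|\Pi_H\nu_f(x)|\ \le\ 0.
\end{equation}
\end{lemma}

\begin{proof}
(a) If $x$ has two unit normals, then some rational vector $e$ has positive inner product with one and negative inner product with the other. Let $A_e$ be the Borel set of such $x$. If $x$ and $y=x+te$ both lie in $A_e$, with $t>0$, then a normal at $x$ gives $f(y)>f(x)$ and a normal at $y$ gives $f(x)>f(y)$. So $A_e$ meets each line parallel to $e$ at most once, and is null.

(b) The function $f$ is continuous and coercive, and $\{f\le t\}=\{\ell\le t\}+(H\cap\rho\B)$. If $x$ is a local minimum of $f$ and $f(x)=\ell(x+v)$, then $x+v$ is a local minimum of $\ell$. Finally $f(z+v)\le\ell(z)\le f(x)$ for every $v\in H\cap\rho\B$, which gives (\ref{eq:cut}).
\end{proof}

\textbf{Reading normals.}
Let $k\ge16$, let $V=V+H$ be an affine subspace of dimension at most $k/2$, and let $G$ be an $r\times d$ matrix. Draw a Gaussian vector $e$. Split the rows of $G$ into groups of size at most $\lfloor k/4\rfloor$, and let $F_i$ be the span of $e$ and the $i$-th group. Each $V+F_i$ lies in a $k$-plane, so $O(1+r/k)$ queries reveal $f$ on all of them.

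At a regular point $x$, the descent cone $\{u:f(x+tu)<f(x)\text{ for some }t>0\}$ is the half-space $\ip{\nu_f(x)}{u}<0$. Hence we learn each $\Pi_{F_i}\nu_f(x)$ up to a positive factor. The factors can be matched through $\ip{\nu_f(x)}e$, which is almost surely nonzero. \emph{We thus learn $G\nu_f(x)$ up to a positive factor, at all prescribed regular points of $V$ at once.} Minimizers show no descent direction. The same queries serve any smaller $H$. For a single point and $H=0$, groups of size $k-2$ work for every $k\ge3$.

When $G=I$, call $x\in V$ \emph{certified} if one of $\pm e$ is a descent direction and the descent cone meets each $F_i$ in an open half-space. This can be checked from the answers. It determines every normal at $x$ up to scale, so a certified point is regular and its normal is known. Each given regular point is almost surely certified.

\subsection{Random planes meet exponentially small sets}

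\begin{lemma}\label{lem:hit}
Let $r\ge1$ and let $A\subset\R^d$ be a Borel set with $\Pr[w\in A]\ge e^{-r}$. If $k_0\ge Cr$, then the span of $k_0$ independent Gaussian vectors meets $A$ with probability at least $1-e^{-r}$.
\end{lemma}

\begin{proof}
Replace $A$ by a compact subset of measure at least $e^{-2r}$. For $G\in\R^{j\times d}$, let $F(G)$ be the indicator that $G^{\top}t\in A$ for some unit vector $t$. It is invariant under left multiplication by $O(j)$. Put $\mu_j=\E F$, so that $\mu_j\ge\mu_1\ge e^{-2r}$. Let $\E_1$ average over the first row. If the other rows already succeed then $\E_1F=1$, so
\[
\mu_j-\mu_{j-1}\ \ge\ \|F\|_2^2-\|\E_1F\|_2^2\ =\ \|F-\E_1F\|_2^2.
\]

Let $g_a$ be the $a$-th row, $E_{ab}=(g_a-\nabla_a)\cdot\nabla_b$ and $N_a=E_{aa}$. The operator $N_a$ counts the Hermite degree in row $a$, and $\E_1$ projects onto $\ker N_1$. Let $j\ge2$, let $u$ be an $O(j)$-invariant unit vector of total Hermite degree $i\ge1$, and write $[X]=\ip{u}{Xu}$. By symmetry $[N_1]=i/j$. Also $i[N_1]=[N_1^2]+(j-1)[N_1N_2]\ge j[N_1N_2]$, so $[N_1N_2]\le(i/j)^2$.

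Since $E_{12}-E_{21}$ generates a rotation, $E_{12}u=E_{21}u$. A rotation by $\pi/4$ conjugates $N_1-N_2$ to $E_{12}+E_{21}$. The Gaussian divergence inequality $\|(g-\nabla)\cdot X\|_2^2\le\|X\|_2^2+\|\nabla X\|_2^2$ now gives
\[
2[N_1^2]-2[N_1N_2]=\|(N_1-N_2)u\|_2^2=4\|E_{12}u\|_2^2\le4[N_2]+4[N_1N_2].
\]
Thus $[N_1^2]\le2i/j+3(i/j)^2$. By Cauchy--Schwarz,
\[
\|u-\E_1u\|_2^2\ \ge\ \frac{[N_1]^2}{[N_1^2]}\ \ge\ \frac{i}{2j+3i}\ \ge\ \frac{1-e^{-i/j}}5.
\]

Sum over the Hermite components of $F$, and write $\mu_j=\Phi(a_j)$ with $\Phi$ the normal distribution function. Half-spaces maximize Gaussian noise stability among sets of given measure \cite{Bor}. Hence, for standard normals $X,X'$ with correlation $e^{-1/j}$,
\[
\mu_j-\mu_{j-1}\ \ge\ \tfrac15\Pr[X\le a_j<X']\ \ge\ c\,\Phi'(a_j)/\sqrt j\qquad\text{if }|a_j|\le\sqrt j.
\]
For the last step, restrict $X$ to $[a_j-j^{-1/2},a_j]$. On this interval $\Phi'$ varies by a bounded factor, so also $a_j-a_{j-1}\ge c/\sqrt j$.

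If $\mu_{k_0}<1-e^{-r}$, then $|a_j|\le2\sqrt r$ for all $j\le k_0$. Summing over $k_0/2<j\le k_0$ gives $c\sqrt{k_0}\le4\sqrt r$, which is false for large $C$.
\end{proof}

\subsection{Log-concave measures at bounded entropy distance}

In the rest of this section $d$ is sufficiently large,
\begin{equation}\label{eq:range}
\log^5d\le k\le d^{1/12},\qquad 2\le L\le k/\log^4d,
\end{equation}
and $\mu$ is the uniform probability measure on a convex body $K$. We assume $\mu$ is \emph{isotropic}: it has mean $0$ and covariance $I$. We use three known theorems.
\begin{itemize}
\item An isotropic log-concave measure on $\R^d$ has Poincar\'e constant at most $C\log d$ \cite{Kla}. In particular $\operatorname{Var}\ip{Az}z\le C\log d\,\|A\|_F^2$. By duality, $\|\E\ip uz zz^\top\|_F^2\le C\log d$ for unit $u$.
\item A log-concave density on $\R^r$ with covariance $\Sigma$ is at most $C^r(\det\Sigma)^{-1/2}$ \cite{KL}. So its differential entropy is $\frac12\log\det\Sigma+O(r)$.
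\item Under a log-concave measure, a polynomial $g$ of degree $i\le2$ satisfies $\|g\|_2\le C\operatorname{median}|g|$, and $\|g\|_p\le Cp^i\|g\|_2$ for $p\ge2$ \cite{CW}.
\end{itemize}
We also use the elementary inequality, valid for any probability measures,
\begin{equation}\label{eq:ent}
\pi(A)\log\frac1{\pi'(A)}\ \le\ \KL(\pi\|\pi')+\log2.
\end{equation}

\begin{lemma}\label{lem:cov}
Let $\pi$ be log-concave with mean $m$, covariance $\Sigma$ and $\KL(\pi\|\mu)\le6L$. Then $|m|\le CL$, $\|\Sigma\|_{\rm op}\le CL^2$ and $\|\Sigma-I\|_F\le CL^2\sqrt{\log d}$. All but $CL$ eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $g$ have degree $i\le2$. The set $\{|g|>e^{20}\|g\|_{L^L(\mu)}\}$ has $\mu$-measure at most $e^{-20L}$. By (\ref{eq:ent}) it has $\pi$-measure below $1/2$. Hence $\|g\|_{L^2(\pi)}\le CL^i\|g\|_{L^2(\mu)}$. Taking $g=\ip uz$ and $g=\ip{Az}z-\tr A$ gives the first three bounds.

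Next pass to marginals on an $r$-dimensional subspace, which does not increase relative entropy. Let $f$ be the marginal density of $\mu$ and $h$ the entropy of the marginal of $\pi$. Then
\[
6L\ \ge\ -h-\E_\pi\log f\ \ge\ -h-Cr.
\]
Gibbs' inequality gives $h\le-\frac12\E_\pi\log f+\log\int\sqrt f$. From $\sqrt{f(x)f(y)}\le f(\frac{x+y}2)$ we get $\int\sqrt f\le2^r(\sup f)^{-1/2}\le C^r$. So also $6L\ge h-Cr$.

On the span of the eigenvectors with eigenvalue above $C_0$, or of those with eigenvalue below $1/C_0$, we have $|h|\ge\frac r2\log C_0-Cr$. For large $C_0$ this forces $r\le CL$.
\end{proof}

Let $\Lambda(\theta)=\log\int e^{\ip\theta z}d\mu$, and let $R=\Lambda^*$ be its Legendre transform. Each $q\in\operatorname{int}K$ is the mean of a unique tilted measure $\mu_q\propto e^{\ip\theta z}\mu$. Here $\theta=\nabla R(q)$ and $\KL(\mu_q\|\mu)=R(q)$. Any $\pi$ with mean $q$ has $\KL(\pi\|\mu)\ge R(q)$. Put
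\[
\mathcal E=\{q:R(q)\le2L\}.
\]
This is a compact convex subset of $\operatorname{int}K$. There is an absolute constant $c_0$ such that
\begin{equation}\label{eq:dikin}
R(q+h)\le6L\qquad\text{for }q\in\mathcal E,\ \ h\in c_0\operatorname{Cov}(\mu_q)^{1/2}\B.
\end{equation}
Indeed, given $\theta\neq0$, condition $\mu_q$ on $\ip\theta z$ exceeding its median. This raises the mean of $\ip\theta z$ by at least $c_0$ standard deviations. The resulting measure has relative entropy at most $\log2+2(2L+1/e)\le6L$. So $\ip\theta{q+h}-\Lambda(\theta)\le6L$.

\begin{lemma}\label{lem:net}
There is a set $\mathcal N\subset\mathcal E$ containing $0$ such that $\mathcal E\subset\mathcal N+C\sqrt L\,\B$ and $\log\#\mathcal N\le\sqrt{kd}$.
\end{lemma}

\paragraph{How to read Lemma~\ref{lem:net}.}
For a Gaussian measure, $\mathcal E$ would be a ball of radius $2\sqrt L$. For a simplex it has spikes of length about $L$. The lemma says that a spike can be described by far fewer than $d$ bits. This is what lets a rough sketch of a normal detect it.
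\medskip

\begin{proof}
Fix $q\in\mathcal E$, and let $m$ minimize $R(m)+\frac12|q-m|^2$. Then $R(m)\le2L$, and $\theta=\nabla R(m)=q-m$ has $|\theta|\le2\sqrt L$. Put $t=\sqrt{L/(d\log d)}$. Let $Y_s=sz+W_s$, where $z\sim\mu_m$ and $W$ is an independent Brownian motion.

Given $Y$ up to time $s$, the law of $z$ is proportional to $e^{\ip{\theta+Y_s}z-s|z|^2/2}\mu$. Denote its mean, covariance and third central moment by $a_s$, $\Sigma_s$ and $T_s$. Thus $a_t=F(\theta+Y_t)$ for a map $F$ that does not depend on $q$. The equations of stochastic localization \cite{Eld,LV} are
\[
dY_s=a_s\,ds+d\widetilde W_s,\qquad da_s=\Sigma_s\,d\widetilde W_s,\qquad d\Sigma_s=T_s\,d\widetilde W_s-\Sigma_s^2\,ds,
\]
with $\widetilde W$ a Brownian motion. Work in an eigenbasis of $\Sigma_s$, and combine the third-moment bound above with $xyz\le(x^3+y^3+z^3)/3$. This gives $\|T_s\|_F^2\le C\log d\,\tr\Sigma_s^3$.

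Let $\tau$ be the first time that $\|\Sigma_s-I\|_F\ge d^{1/3}$. Before $\tau$ we have $\tr\Sigma_s^2,\tr\Sigma_s^3\le Cd$ and $\tr\Sigma_s^4\le Cd^{4/3}$. By Lemma~\ref{lem:cov}, for $s\le t$,
\[
\E\|\Sigma_{s\wedge\tau}-I\|_F^2\le C(L^4\log d+td\log d+t^2d^{4/3})\le Ctd\log d.
\]
In particular $\Pr[\tau\le t]=o(1)$. Also $\E|a_{s\wedge\tau}-m|^2\le Ctd$. Now
\[
a_t-m-(Y_t-tm)=\int_0^t(\Sigma_s-I)\,d\widetilde W_s-\int_0^t(a_s-m)\,ds.
\]
Stopped at $\tau$, the right side has second moment at most $C(t^2d\log d+t^3d)\le CL$. Since $t|m|\le1$, the vector $\theta+Y_t$ lies with probability at least $1/2$ in
\[
A_q=\{\xi:|F(\xi)-\xi-q|\le C'\sqrt L\},
\]
for an absolute constant $C'$.

Let $\pi'$ be the law of $tz+W_t$ when $z\sim\mu$. The law of $\theta+Y_t$ has entropy at most $2L+|\theta|^2/(2t)\le4L/t$ relative to $\pi'$. By (\ref{eq:ent}), $\pi'(A_q)\ge e^{-10L/t}$. Let $\mathcal N$ be a maximal $3C'\sqrt L$-separated subset of $\mathcal E$ containing $0$. The sets $A_q$, $q\in\mathcal N$, are disjoint, so $\log\#\mathcal N\le10L/t\le\sqrt{kd}$.
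\end{proof}

\subsection{From many shallow cuts to one deep cut}

\begin{lemma}\label{lem:deep}
Let $Z\subset K$ be convex with $\mu(Z)\ge e^{-L}$, and let $m,\Sigma$ be the mean and covariance of the uniform measure on $Z$. Let $|p|\le k$, let $\sigma>0$, and suppose that $s=\sigma^2d$ lies in $[\log^2d,k]$. Let $\varphi:\R^d\to\B$ and $b:\R^d\to[0,k]$ be measurable, and assume that
\[
\Pr\big[\ip{\varphi(w)}{z-p-\sigma w}+b(w)>0\big]\le e^{-200s}\qquad\text{for every }z\in Z.
\]
Then for every $\beta\in[0,1]$,
\begin{equation}\label{eq:deep}
\E\big[\ip{\varphi(w)}{m-p+\beta\sigma w}+b(w)+c\,|\varphi(w)|_\Sigma\big]\ \le\ Cd^{-1/24}.
\end{equation}
\end{lemma}

\paragraph{How to read Lemma~\ref{lem:deep}.}
Putting $z=m$ in the hypothesis would give an inequality containing $-\sigma w$. The conclusion has $+\beta\sigma w$ instead. For a large set of survivors, the term that makes each cut shallow changes sign.
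\medskip

\begin{proof}
Let $y,y',y_1,y_2$ be independent and uniform on $Z-m$. Let $\chi(y)$ be the indicator of $|y|\le2\sqrt d$. The Poincar\'e inequality gives $\mu(|z|>\frac32\sqrt d)\le Ce^{-c\sqrt{d/\log d}}$, so $\E(1-\chi)\le e^{-d^{1/3}}$. Put $\lambda=2\sigma(1+\beta)$ and
\begin{align*}
J(w,y)&=\chi(y)\,e^{\lambda\ip yw-\lambda^2|y|^2/2},\\
X&=\max_{i=1,2}\ip{\varphi(w)}{m+\tfrac12(y+y_i)-p-\sigma w}+b(w).
\end{align*}
The points $m+\frac12(y+y_i)$ lie in $Z$, so $\Pr[X>0]\le2e^{-200s}$. Also $\|J\|_2\le e^{32s}$ and $\|X\|_4\le Cd$. By H\"older's inequality, $\E[JX]\le Cde^{-18s}\le1/d$.

Integrating out $y,y_1,y_2$ gives $\E[JX]=\E[AU+\frac12\ip\varphi V]$, where
\[
A=\E_yJ,\qquad V=\E_y[yJ],\qquad U=\ip\varphi{m-p-\sigma w}+b+\tfrac14\E_{y_1,y_2}|\ip\varphi{y_1-y_2}|.
\]
The last term of $U$ is at least $c|\varphi|_\Sigma$ by log-concavity, and $\|U\|_2\le Ck$. It remains to replace $A$ by $1$ and $V$ by $\lambda w$.

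Write $S=\ip y{y'}$ and $\chi'=\chi(y')$. Gaussian integration gives
\begin{align*}
\|A-1\|_2^2&=\E[\chi\chi'e^{\lambda^2S}]-2\E\chi+1,\\
\|V-\lambda w\|_2^2&=\E[\chi\chi'Se^{\lambda^2S}]-2\lambda^2\E[\chi|y|^2]+\lambda^2d.
\end{align*}
Given $y$ with $\chi(y)=1$, the variable $S$ is centred and log-concave, with standard deviation at most $k\sqrt d$ by Lemma~\ref{lem:cov}. Since $\lambda^2\le16k/d$, we get $\E[\chi|S|^ie^{\lambda^2|S|}]\le C(k\sqrt d)^i$ for $i=2,3$.

Expand $e^x=1+x+O(x^2e^{|x|})$. Removing the cutoffs from the polynomial terms costs less than any power of $1/d$. Since $\E S=0$, $\E S^2=\|\Sigma\|_F^2$ and $\E|y|^2=\tr\Sigma$,
\[
\|A-1\|_2^2\le\frac{Ck^4}d,\qquad\|V-\lambda w\|_2^2\le\lambda^2\|\Sigma-I\|_F^2+\frac{Ck^5}{\sqrt d}\le Cd^{-1/12}.
\]
Therefore $\E[U+\frac\lambda2\ip\varphi w]\le Cd^{-1/24}$. As $\frac\lambda2-\sigma=\beta\sigma$, this proves (\ref{eq:deep}).
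\end{proof}

\section{Optimization by planes:~algorithm and guarantees}\label{results}

\subsection{A cutting-plane method with delayed normals}

The algorithm maintains a convex body $K$, initially $2\B$. It outputs the best point on any plane it has queried. It removes points from $K$ only by inequalities (\ref{eq:cut}) in which $f(x)$ is a value of $\ell$ that it has seen. So \emph{until an $\epsilon$-solution has been seen, $K$ contains $x^*+\epsilon\B$.}

The work is divided into phases. Assume for now that $d$ is large and $\log^5d\le k\le d^{1/12}$. At the start of a phase, choose affine coordinates in which the uniform measure $\mu$ on $K$ is isotropic. This is harmless, because the reading procedure uses only affine subspaces of dimension less than $k$. Set
\begin{gather*}
M=C_1\log d,\qquad n=\lfloor c_1k/M^2\rfloor,\qquad L=n/M^2,\qquad\delta=\log^{-2}d,\\
\rho=6\sqrt n,\qquad\sigma=2M\sqrt{n/d},\qquad s=\sigma^2d.
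\end{gather*}
Here $c_1$ is small enough that Lemma~\ref{lem:hit} applies with $r=201s$ and $k_0=\lfloor k/4\rfloor$. The large constant $C_1$ is fixed in Lemma~\ref{lem:volume}. The constants $c,C$ in the analysis of a phase do not depend on $C_1$, though the threshold for $d$ may. Condition (\ref{eq:range}) holds.

A phase has $n$ steps. Step $i$ produces a normal $v_i$ and a known multiple $\psi_i=\gamma_iv_i$ of it, with $0<\gamma_i\le1$. During these steps the algorithm knows $v_i$ only through sketches.

A \emph{block} is a dyadic interval $I=\{(a-1)2^l+1,\dots,a2^l\}\subset\{1,\dots,n\}$. Put $U_I=\operatorname{span}\{v_i:i\in I\}$ and $S_I=\sum_{i\in I}\psi_i$. The binary expansion of $j-1$ partitions $\{1,\dots,j-1\}$ into a family $\mathcal I_j$ of at most $\log d$ blocks. Define
\[
a_j(\nu)=\sum_{I\in\mathcal I_j}\Big(|\ip{S_I}\nu|+\Big(\sum_{i\in I}\ip{\psi_i}\nu^2\Big)^{1/2}\Big).
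\]
This measures how much a direction $\nu$ repeats earlier normals.

Step $j$ starts from a known subspace $H_j$ and a point $q_j\in\conv\mathcal N$. Define
\begin{gather*}
f_j(x)=\min_{v\in H_j\cap\rho\B}\ell(x+v),\qquad\nu_j=\nu_{f_j},\qquad\omega_j=\frac1{1+a_j(\nu_j)},\\
\varphi_j=\omega_j\nu_j,\qquad g_j(p)=\E\,\varphi_j(p+\sigma w).
\end{gather*}
Let $\Sigma_j$ be the covariance of $\mu_{q_j}$, and let $T_j$ be spanned by its eigenvectors with eigenvalue above $C_0$. Put $E_j=c_0\Sigma_j^{1/2}(T_j\cap\B)$, and let
\[
\|g\|_j=\max_{h\in E_j}\ip gh=c_0|\Pi_{T_j}g|_{\Sigma_j}.
\]
By Lemma~\ref{lem:cov}, $\dim T_j\le CL$, and both $E_j$ and $\mathcal E$ lie in $CL\,\B$. Let $D_R$ be the Bregman divergence of $R$.

\begin{algorithm}[ht]
\caption{One phase}\label{alg}
\begin{algorithmic}[1]
\State Set $q_1=0$ and $H_1=\{0\}$.
\For{$j=1,\dots,n$}
\State \textbf{Centre.} Find $h_j\in E_j$ and $b_j\ge0$ such that, with $p_j=q_j+h_j$ and $\bar g_j=g_j(p_j)$, we have $\big|b_j-\|\bar g_j\|_j\big|\le\delta$ and $\ip{\bar g_j}{h_j}\le-b_j+\delta$. Set $\tau_j=1/(1+b_j)$.
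\State \textbf{Move.} Find $\tilde g_j$ with $|\ip{\tilde g_j-\bar g_j}u|\le2\delta$ for all $u\in\mathcal N$. Let $q_{j+1}$ minimize $\frac{\tau_j}M\ip{\tilde g_j}q+D_R(q,q_j)$ over $q\in\conv\mathcal N$.
\State \textbf{Sample.} Draw a fresh $w$, and put $x_j=p_j+\sigma w$ and $v_j=\nu_j(x_j)$. Find $\tilde a_j\ge0$ within $1/k$ of $a_j(v_j)$. Set $\gamma_j=\tau_j/(1+\tilde a_j)$.
\State \textbf{Refine.} For each block $I$ ending at $j$, draw a Gaussian matrix $G_I$ with $r_I=\lceil d|I|/n\rceil$ rows, and read $G_Iv_i$ up to scale for $i\in I$. Obtain $H_{j+1}$ by adding the subspaces $G_I^\top G_IU_I$ to $H_j$.
\EndFor
\State \textbf{Cut.} Let $W$ be the span of $\lfloor k/4\rfloor$ fresh Gaussian vectors. For each $j$, read $\nu_j$ on $p_j+W$ using $G=I$. Let $K'$ be the part of $K$ satisfying (\ref{eq:cut}), with $f_j$ and $H_j$, for all $j$ and all certified $x\in p_j+W$.
\end{algorithmic}
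\end{algorithm}

\begin{lemma}\label{lem:cost}
A phase can be run with $O((d/k)\log d)$ queries so that, with probability $1-o(1)$, all accuracy requirements in Algorithm~\ref{alg} are met.
\end{lemma}

\begin{proof}
We have $\dim H_{n+1}\le n\log d=o(k)$. So in each use of the reading procedure below, all the points concerned, together with the relevant $H_j$, lie in one affine subspace of dimension at most $k/2$. Hence Cut costs $O(d/k)$ queries, and Refine costs $\sum_IO(r_I/k)=O((d/k)\log d)$.

By the Johnson--Lindenstrauss lemma, a Gaussian matrix with $C\beta^{-2}\log(dN)$ rows preserves the cosines among $N$ given vectors to within $\beta$, except with probability $d^{-10}$. Cosines are unaffected by the unknown positive factors. Taking $\beta=k^{-2}$, we can therefore use $O(k^4)$ queries to find $a_j(\nu_j(x))$ within $2n/k^2\le1/k$, and $\Pi_{T_j}\varphi_j(x)$ within $2/k$, at up to $e^k$ points $x$ of a translate of $T_j$. This takes care of Sample.

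For Centre, note that $g_j$ is $(1/\sigma)$-Lipschitz. By Brouwer's theorem, some $h\in E_j$ satisfies $\ip{g_j(q_j+h)}{h'-h}\ge0$ for all $h'\in E_j$. At this point the nonnegative function
\[
\Gamma(h)=\ip{g_j(q_j+h)}h+\|g_j(q_j+h)\|_j
\]
vanishes. Take a $d^{-2}$-net of $E_j$ with at most $e^k$ points. It contains a point where $\Gamma\le\delta/10$. Average over $k^3$ samples of $w$. By Hoeffding's inequality for vectors, this gives $\Pi_{T_j}g_j(q_j+h)$ within $(\log d)/k$ on the whole net. Both terms of $\Gamma$ are then known within $CL(\log d)/k\le\delta/10$. Choose the $h_j$ with the smallest estimate of $\Gamma$, and let $b_j$ be the estimate of $\|\bar g_j\|_j$. The cost is $O(k^7)$.

For Move, use $k^2$ samples of $w$. For each, find $a_j$ as above, and find the cosines between the normal and the nonzero points of $\mathcal N$ within $1/k$. By Lemma~\ref{lem:net} this takes $O(k^4+k^{3/2}\sqrt d)$ queries per sample. We obtain each $\ip{\bar g_j}u$ within $CL(\log d)/k\le\delta$. Let $\tilde g_j$ be any vector matching these estimates within $\delta$, or $0$ if there is none.

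The total cost of the estimates is $O(k^8+k^{9/2}\sqrt d)=O(d/k)$, and their failure probabilities sum to $o(1)$.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg}}

From now on $\E_j$ is the expectation over a fresh $w$, with $\nu_j,\omega_j,\varphi_j$ evaluated at $p_j+\sigma w$ and the history fixed. Put
\[
\alpha_j(\nu)=\max_{I\in\mathcal I_j}\sqrt{|I|}\,|\Pi_{U_I}\nu|,\qquad\alpha_1=0.
\]
If $H_j$ contained the true subspaces $U_I$, the depth term $\rho|\Pi_{H_j}\nu|$ in (\ref{eq:cut}) would be at least $\alpha_j(\nu)$. The next lemma bounds what is lost by using sketches. Later normals may depend on the sketching noise in any way. We get around this by comparing with a convex set that does not depend on the run.

\begin{lemma}\label{lem:anchor}
There are non-random $p^\circ,v^\circ$ with $R(p^\circ)\le6L$ and $|v^\circ|\le\rho$ such that, with probability $1-o(1)$, for every $j$,
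\begin{equation}\label{eq:anchor}
\E_j\big[\omega_j\alpha_j(\nu_j)-\omega_j\rho|\Pi_{H_j}\nu_j|\big]\ \le\ \frac1M\,\E_j\ip{\varphi_j}{p_j+\sigma w-p^\circ-v^\circ}+\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $J$ be uniform on $\{1,\dots,n\}$. Choose $t$ such that, over the whole phase,
\[
\Pr[f_J(x_J)<t]\ \le\ d^{-3}\ \le\ \Pr[f_J(x_J)\le t].
\]
Let $S=\{\ell\le t\}$. For some $j$ and some fixed history, the point $p_j+\sigma w$ lies in $S+(H_j\cap\rho\B)$ with probability at least $d^{-3}$. Call this value $p^\circ=p_j$. By (\ref{eq:dikin}), $R(p^\circ)\le6L$.

The ball $H_j\cap\rho\B$ has a $\sigma$-net with at most $d^k$ points. So for some $v^\circ$ in the net, the convex $1$-Lipschitz function
\[
\Delta(x)=\operatorname{dist}(p^\circ+v^\circ+x,\,S)
\]
satisfies $\Pr[\Delta(\sigma w)\le\sigma]\ge d^{-k-3}$. Jensen's inequality and Gaussian concentration give
\begin{equation}\label{eq:Delta}
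\E\Delta(\sigma'w)\le\E\Delta(\sigma w)\le C\sigma\sqrt{k\log d}\qquad(0\le\sigma'\le\sigma).
\end{equation}

Now return to the random run. Fix a block $I$ and condition on $U=U_I$. Write $G=G_I$ and $r=r_I$. We may write $G=G\Pi_U+G'\Pi_{U^\perp}$, where $G'$ is a Gaussian matrix independent of $G\Pi_U$. For $u\in U$ with $|u|\le\sqrt{|I|}$, put $\hat u=G^\top Gu/r$. Then
\[
\hat u-u=\Big(\frac{\Pi_UG^\top Gu}r-u\Big)-\frac{\Pi_UG'^\top Gu}r+\frac{G'^\top Gu}r.
\]
Standard bounds for singular values show the following, for all such $u$, except with probability $d^{-10}$. The first two terms have norm at most $Cn\sqrt{(\log d)/d}$. Also $|Gu|/r\le2\sqrt{n/d}=\sigma/M$, and $G'^\top$ has norm at most $2\sqrt d$ on $GU$. In particular $|\hat u|\le\rho$.

For fixed $y\in GU$ with $|y|\le\sigma$, the vector $G'^\top y$ has the law of $|y|w$. Apply (\ref{eq:Delta}) and Gaussian concentration on a $(\sigma/d)$-net of such $y$, which has at most $(3d)^n$ points. We get $\Delta(G'^\top y)\le C\sigma\sqrt{k\log d}$ for all such $y$, except with probability $d^{-10}$. Take $y=-MGu/r$. With probability $1-o(1)$, for all blocks and all such $u$,
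\[
\Delta(M(u-\hat u))\ \le\ Ck\sqrt{(\log d)/d}\ \le\ \delta/2.
\]

Let $f_j(x)\ge t$ and $\nu=\nu_j(x)$. By (\ref{eq:cut}), $\ip\nu{z-x}\le0$ for all $z\in S$. Hence $\ip\nu{p^\circ+v^\circ+M(u-\hat u)-x}\le\delta/2$. If $I\in\mathcal I_j$ then $\hat u\in H_j\cap\rho\B$. Maximizing over $I$ and $u$, or taking $u=0$ when $j=1$, gives
\[
\alpha_j(\nu)\ \le\ \rho|\Pi_{H_j}\nu|+\tfrac1M\ip\nu{x-p^\circ-v^\circ}+\delta/2.
\]
Multiply by $\omega_j(x)$ and average over $x=p_j+\sigma w$. By Markov's inequality, with probability $1-o(1)$ the set of $w$ with $f_j(p_j+\sigma w)<t$ has measure at most $1/d$ for every $j$. By Cauchy--Schwarz it contributes at most $Ck/\sqrt d\le\delta/2$.
\end{proof}

\begin{lemma}\label{lem:sums}
With probability at least $0.95$, the following hold:
\begin{gather}
a_j(\nu)\le4\log d\ \alpha_j(\nu)\qquad\text{for all }j,\nu;\label{eq:aalpha}\\
\Big|\sum_j\tau_j\bar g_j\Big|\le C\sqrt n,\qquad\Big\|\sum_j\tau_j^2\,\E_j\varphi_j\varphi_j^\top\Big\|_F\le C\sqrt n;\label{eq:sums}\\
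\sum_j\tau_j\ip{\bar g_j}{p_j-u}\le\frac{Cn}M-\sum_j(1-\tau_j)\qquad\text{for all }u\in\mathcal E+\frac\rho M\B.\label{eq:regret}
\end{gather}
\end{lemma}

\begin{proof}
Assume that the accuracy requirements are met. Then $\gamma_ja_j(v_j)\le2$. If $j$ lies in a block $I$, then $\{i\in I:i<j\}$ is a union of members of $\mathcal I_j$. Hence
\[
|S_I|^2\le|I|+2\sum_{j\in I}\gamma_ja_j(v_j)\le5|I|,
\]
which gives (\ref{eq:aalpha}). In the same way $|\sum_j\psi_j|^2\le5n$, and
\[
\Big\|\sum_j\psi_j\psi_j^\top\Big\|_F^2\le n+2\sum_j\gamma_j^2a_j(v_j)^2\le9n.
\]
We have $|\psi_j-\tau_j\varphi_j(x_j)|\le1/k$. So, up to $O(1)$, the sums in (\ref{eq:sums}) differ from these two sums by martingales with increments of norm at most $2$. Chebyshev's inequality gives (\ref{eq:sums}) with the required probability.

For $u\in\mathcal N$, the optimality of $q_{j+1}$ gives
\[
\tfrac{\tau_j}M\ip{\bar g_j}{q_{j+1}-u}\le D_R(u,q_j)-D_R(u,q_{j+1})-D_R(q_{j+1},q_j)+\tfrac{4\delta}M.
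\]
Also $\tau_j|\bar g_j|_{\Sigma_j}\le\tau_j(\sqrt{C_0}+\|\bar g_j\|_j/c_0)\le C$. By Legendre duality and the exponential tails of log-concave variables,
\[
\tfrac{\tau_j}M\ip{\bar g_j}{q_j-q_{j+1}}-D_R(q_{j+1},q_j)\le\log\int e^{-\frac{\tau_j}M\ip{\bar g_j}{z-q_j}}d\mu_{q_j}(z)\le\frac C{M^2}.
\]
Add these inequalities and sum over $j$, using $D_R(u,0)=R(u)\le2L$. This yields
\[
\sum_j\tau_j\ip{\bar g_j}{q_j-u}\le2LM+Cn/M+4\delta n\le Cn/M.
\]
Since $\tau_j\ip{\bar g_j}{h_j}\le-(1-\tau_j)+\delta$, we get (\ref{eq:regret}) for $u\in\mathcal N$. Every other $u$ in (\ref{eq:regret}) lies within $C\sqrt L+\rho/M\le C\sqrt n/M$ of $\mathcal N$. By (\ref{eq:sums}), this changes the sum by at most $Cn/M$.
\end{proof}

\begin{lemma}\label{lem:volume}
If $C_1$ is large enough, then with probability at least $0.8$ the phase either sees a minimizer of $\ell$ or ends with $\mu(K')\le e^{-L/2}$.
\end{lemma}

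\begin{proof}
Say that $x$ \emph{excludes} $z$ at step $j$ if $x$ minimizes $f_j$, or if (\ref{eq:cut}) fails for $f_j$ and $H_j$. After the $n$ steps, let
\[
Z_0=\{z\in K:\ \Pr\nolimits_w[\,p_j+\sigma w\text{ excludes }z\text{ at step }j\,]<e^{-201s}\text{ for every }j\},
\]
and let $Z=\conv Z_0$. By Carath\'eodory's theorem, each $z\in Z$ is excluded at each step with probability at most $(d+1)e^{-201s}\le e^{-200s}$.

The conclusions of Lemmas~\ref{lem:anchor} and~\ref{lem:sums} hold together with probability at least $0.9$. We claim that they imply $\mu(Z)<e^{-L}$.

Suppose not, and let $m,\Sigma$ be the mean and covariance of $Z$. Apply Lemma~\ref{lem:deep} with $\varphi=\varphi_j$, $b=\omega_j\rho|\Pi_{H_j}\nu_j|$ and $\beta=1/M$, and add (\ref{eq:anchor}). The depth terms cancel, and so do the noise terms $\frac\sigma M\ip{\varphi_j}w$. What remains is
\begin{equation}\label{eq:key}
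\E_j\big[\omega_j\alpha_j(\nu_j)+c|\varphi_j|_\Sigma\big]\le\Big(1+\frac1M\Big)\ip{\bar g_j}{p_j-u}+2\delta,\qquad u=\frac{Mm+p^\circ+v^\circ}{M+1}.
\end{equation}
Since $R$ is convex, $R(m)\le L$ and $R(p^\circ)\le6L$, we have $u\in\mathcal E+\frac\rho M\B$.

Let $T$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue below $1/C_0$. Then $\dim T\le CL$, and $|\nu|_\Sigma\ge c(1-|\Pi_T\nu|)$ for unit $\nu$. By (\ref{eq:aalpha}), wherever $\nu_j\ne0$ the integrand in (\ref{eq:key}) is at least
\[
\frac c{\log d}\,\omega_j\big(a_j(\nu_j)+1-|\Pi_T\nu_j|\big)=\frac c{\log d}\big(1-|\Pi_T\varphi_j|\big).
\]
The event $\nu_j=0$ has probability at most $e^{-200s}$, by Lemma~\ref{lem:normal}(a) and because $Z\neq\varnothing$. By Cauchy--Schwarz and (\ref{eq:sums}),
\[
\sum_j\tau_j\E_j|\Pi_T\varphi_j|\le\big(n\cdot\sqrt{\dim T}\cdot C\sqrt n\big)^{1/2}\le\frac{Cn}{\sqrt M}\le\frac n4.
\]
Multiply (\ref{eq:key}) by $\tau_j$, sum over $j$, and use (\ref{eq:regret}):
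\[
\frac c{\log d}\Big(\sum_j\tau_j-\frac n2\Big)+\sum_j(1-\tau_j)\ \le\ \frac{Cn}M.
\]
The left side is at least $cn/(2\log d)$. For large $C_1$ this is a contradiction, and the claim follows.

Now fix $z\in K\setminus Z_0$. By Lemma~\ref{lem:hit}, with probability at least $1-e^{-201s}$ some $p_j+W$ contains a point that excludes $z$ at step $j$. If that point minimizes $f_j$, then a minimizer of $\ell$ has been seen. Otherwise it is regular, hence almost surely certified, and $z\notin K'$. So the expectation of $\mu(K')$, restricted to the event that no minimizer is seen, is at most $e^{-L}+e^{-201s}\le2e^{-L}$. Markov's inequality finishes the proof.
\end{proof}

Until an $\epsilon$-solution is seen, $K$ retains a fraction $(\epsilon/2)^d$ of its original volume. So at most $N=2d\log(2/\epsilon)/L$ phases can shrink it by $e^{-L/2}$ without one being seen. Run $\lceil3N\rceil$ phases, stopping early if the volume falls below this fraction. By Lemma~\ref{lem:volume} and Markov's inequality, an $\epsilon$-solution is seen with probability at least $2/3$. Each phase costs $O((d/k)\log d)$ queries, and $L\ge ck/\log^4d$.

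It remains to treat $3\le k<\log^5d$, and bounded $d$. Here we cut at a single random point very close to the centroid of $K$. The point is almost surely regular or a minimizer, and its normal costs $O(d/k)$ queries. By \cite{Gru} each cut keeps at most $0.7$ of the volume. The total is $O((d^2/k)\log(1/\epsilon))$, which is within (\ref{eq:main}) in these cases. We have proved the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $3\le k\le d^{1/12}$ and $0<\epsilon\le1/2$. There is a randomized algorithm that queries at most
\[
C\,(d/k)^2\log^5d\,\log(1/\epsilon)
\]
$k$-planes and, for every unimodal $\ell:\R^d\to\R$ with a minimizer in the unit ball, returns an $\epsilon$-solution with probability at least $2/3$.
\end{theorem}

{\bf Remarks:}
\begin{enumerate}
\item The bound involves no gap parameter, condition number or modulus of continuity. The algorithm only compares values of $\ell$.
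\item Reading the normals of a cutting-plane method one at a time removes $O(1)$ from the logarithm of the volume per $d/k$ queries. Up to logarithms, a phase removes $k$ for the same price.
\item The exponent $1/12$ comes from the error terms in Lemmas~\ref{lem:deep} and~\ref{lem:cost}, and has not been optimized.
\end{enumerate}

\section{Optimality and its limits}\label{lower}

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large, $1\le k\le d/2$ and $0<\epsilon\le d^{-5}$. Then
\[
\text{\rm(a)}\ \ \Q(d,k,\epsilon)\ge c\,(d/k)^2,\qquad\qquad\text{\rm(b)}\ \ \Q(d,k,\epsilon)\ge c\sqrt{d/\log d}.
\]
\end{theorem}

In each part we use a random objective, so it suffices to consider deterministic algorithms.
\medskip

\begin{proof}[Proof of (a)]
Let $A$ be uniform on the body $\mathcal K$ of positive semidefinite $(d+1)\times(d+1)$ matrices of trace $1$. Its dimension is $D=d(d+3)/2$. For a small constant $c'$, put $\beta=c'/\sqrt d$ and
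\[
\ell_A(x)=\ip{A(x,\beta)}{(x,\beta)}+10\max(|x|-1,0).
\]
This function is convex, with its minimizer in $\B$. Suppose the algorithm makes $T$ queries and then evaluates its output. All this is determined by $m=T\binom{k+2}2+1$ adaptive linear measurements of $A$. Assume $m\le D/4$. We may take the measurements to be linearly independent on the traceless matrices. Given their values, $A$ is uniform on a slice of $\mathcal K$ of codimension $m$.

Place the origin at the centroid $I/(d+1)$. For $0<\lambda<1$, the dilate $\lambda\mathcal K$ consists of the matrices with $\lambda_{\min}\ge(1-\lambda)/(d+1)$. Let $V(y)$ be the volume of the parallel slice at offset $y$. This function is log-concave, and $\max V\le e^mV(0)$ by Fradelizi's theorem \cite{Fra}. Hence
\[
V(y)\ge V(y/\lambda)^\lambda V(0)^{1-\lambda}\ge e^{-m(1-\lambda)}V(y/\lambda)\ge\lambda^mV(y/\lambda).
\]
The slice of $\lambda\mathcal K$ at $y$ has volume $\lambda^{D-m}V(y/\lambda)$. So the event $E=\{A\notin\lambda\mathcal K\}$ satisfies
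\[
\Pr[E\mid\text{measurements}]\ \ge\ 1-\lambda^{D-2m}\ \ge\ \tfrac12(1-\lambda^D)\ =\ \tfrac12\Pr[E].
\]
By Bayes' rule, conditioning on $E$ at most halves the probability of any event determined by the measurements.

With probability at least $0.99$ we have $\lambda_{\min}(A)\ge cd^{-3}$, and then the output has value at least $cd^{-4}$. So, given $E$, the output has value at least $cd^{-4}$ with probability at least $0.49$.

Take $\lambda=1-d^{-5}$. Given $E$, the bottom eigenvector $v$ is still uniformly distributed, so $|v_{d+1}|\ge\beta$ with probability at least $0.99$. In that case the point $\beta(v_1,\dots,v_d)/v_{d+1}\in\B$ shows that $\min\ell_A\le d^{-5}$. Every $\epsilon$-solution then has value $O(d^{-5})$. Thus, given $E$, the algorithm fails with probability at least $0.48$.
\end{proof}

The same proof shows that an oracle returning a value and $k$ directional derivatives must be called $\Omega(d^2/k)$ times. So the bound of Theorem~\ref{thm:main} cannot be reached by using each plane to sketch a single gradient.
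\medskip

\begin{proof}[Proof of (b)]
Let $v_1,\dots,v_N$ be independent copies of $w/\sqrt d$, with $N=d^{10}$, and let $K=\conv\{\pm v_i\}$. With probability $1-o(1)$ we have $|v_i|^2\in[\frac12,2]$ for all $i$, $|\ip{v_i}{v_j}|\le\beta:=C\sqrt{(\log d)/d}$ for $i\ne j$, and $K\supset\frac1{2\sqrt d}\B$. Put $\gamma=C'\beta$ with $C'$ large. We claim that, with probability $1-o(1)$, every subspace $\eta$ of dimension $\lfloor d/2\rfloor$ satisfies
\begin{equation}\label{eq:spikes}
\#\{j:\ \ip{v_j}x\ge\gamma\text{ for some }x\in\eta\cap K\}\ \le\ d^8.
\end{equation}

Suppose this fails for $\eta$. Write the witnesses as $x_j=\sum_ia_{ji}v_i$ with $\sum_i|a_{ji}|\le1$. Then $a_{jj}\ge\gamma/3$. By averaging, some set $J$ of $d^2$ of these indices has $\sum_{i\ne j\in J}|a_{ji}|\le d^{-4}$. Choose $\Pi$ within $d^{-4}$ of $\Pi_{\eta^\perp}$ from a fixed net of $e^{Cd^2\log d}$ projections of rank $\lceil d/2\rceil$. Then
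\[
\Pi v_j\in\frac3\gamma\,\Pi\big(\conv\{\pm v_i:i\notin J\}+4d^{-4}\B\big)\qquad\text{for all }j\in J.
\]
Fix $J$, $\Pi$ and the vectors $v_i$, $i\notin J$, of norm at most $2$. The set on the right has Gaussian width at most $C\sqrt{\log d}/\gamma$. By Urysohn's inequality, $\Pi v_j$ falls in it with probability at most $(C\beta/\gamma)^{\lceil d/2\rceil}\le e^{-d}$, independently for $j\in J$. The union bound $N^{d^2}e^{Cd^2\log d}e^{-d^3}=o(1)$ proves the claim. Fix such a $K$.

Let $t=\lfloor1/(20\gamma)\rfloor$, and choose $j_1,\dots,j_t$ independently and uniformly. Put $x^*=\frac1{4t}\sum_lv_{j_l}$ and
\[
K_i=\Big\{x\in\Big(1-\frac i{2t}\Big)K:\ \ip{v_{j_l}}x\ge\gamma\Big(1+\frac it\Big)\text{ for }l\le i\Big\}\qquad(0\le i\le t).
\]
Since $x^*\in K/4$ and $\ip{v_{j_l}}{x^*}\ge\frac1{8t}-\frac\beta4\ge2.4\gamma$, we have $x^*+\frac1d\B\subset K_t$. Set $K_{t+1}=\{x^*\}$, and $K_{-i}=(i+1)K$ for $i\ge1$. Each set lies in the interior of its predecessor. Hence
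\[
\{\ell\le-i-\theta\}=(1-\theta)K_i+\theta K_{i+1}\qquad(i\le t,\ \ 0\le\theta\le1)
\]
defines a unimodal function with minimizer $x^*$. Its $\epsilon$-solutions lie in $K_t$. Outside $K_i$ it depends only on $j_1,\dots,j_i$.

Count a plane through the output as one more query. Suppose that the $l$-th query missed $K_l$ for every $l<i$. Then the $i$-th query is a function of $j_1,\dots,j_{i-1}$. By (\ref{eq:spikes}) it meets $K_i$ with probability at most $d^{-2}$. So $t$ queries all miss $K_t$ with probability at least $1-t/d^2$.
\end{proof}

\section{Discussion}\label{disc}

For $3\le k\le d^{1/12}$ and accuracy $\epsilon=d^{-a}$ with fixed $a\ge5$, a continuous unimodal problem in dimension $d$ costs $(d/k)^2$ problems in dimension $k$, up to logarithmic factors. By Theorem~\ref{thm:lower}(b), this law fails for $d^{3/4+c}\le k\le d/2$. We do not know where it first breaks down.

The result counts subspaces and makes no claim about running time. The algorithm also uses more of each restriction than its minimizer: the final step of a phase reads normals over a whole plane. It remains open to determine the complexity when each query returns only a minimizer, as the black box of \cite{GMRV} does, or when only polynomially many points of each plane may be examined.

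\end{document}
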